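\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\vb}{\mathrm{vb}}
\newcommand{\conv}{\mathrm{conv}}

\title{The Steinitz Constant for Cubes and Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Steinitz constant $\st(K)$ of a symmetric convex body $K\subseteq\R^d$ is the least $r$ such that every finite family of vectors in $K$ with sum zero can be ordered so that all partial sums lie in $rK$. It is always at most $d$, and a long-standing conjecture says that it is $O(\sqrt d)$ for the cube. We prove that $\st(K)\lesssim\sqrt d\,(\log\log d)^{3/2}$ for the cube, and for every zonotope, in dimension $d\ge16$. The number of vectors is unrestricted, and the bound is optimal up to the iterated logarithm. The proof rests on an ordering theorem that needs only a Gaussian small-ball estimate and a smoothness condition. The same theorem gives $O(m\log\log m)$ for the operator norm on $m\times m$ matrices. Our results are existential.
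\end{abstract}

\section{Introduction}

The \emph{Steinitz lemma} \cite{Ste13} says that the steps of a closed walk can be rearranged so that the walk stays near its starting point, however many steps there are. We say that vectors $v_1,\dots,v_n$ with sum zero \emph{can be ordered within} a set $Y$ if some permutation $\rho$ satisfies
\[
v_{\rho(1)}+\dots+v_{\rho(k)}\in Y\qquad\text{for all }k\le n.
\]
For a symmetric convex body $K\subseteq\R^d$, the \emph{Steinitz constant} $\st(K)$ is the least $r$ such that every finite zero-sum family in $K$ can be ordered within $rK$. Bounds on it are used in scheduling \cite{Sev94} and in integer programming \cite{EW20}. We write $A\lesssim B$ when $A/B$ is bounded by a universal constant.

Ordering is at least as hard as balancing. Let $\vb(K,K)$ be the least $r$ such that any vectors in $K$ have a signed sum in $rK$. Centering the vectors, ordering them and cutting in the middle gives $\vb(K,K)\le4\,\st(K)$. So Banaszczyk's lower bound on $\vb$ \cite{Ban93} implies $\st(K)\gtrsim\sqrt d$ for every $K$. Three lines of work lead to the present paper.

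\paragraph{The Steinitz problem for the cube.}
Grinberg and Sevast'yanov \cite{GS80} proved $\st(K)\le d$ by linear algebra. For the Euclidean ball $B_2^d$ and the cube $B_\infty^d$, the order $\sqrt d$ was conjectured decades ago; see \cite{Bar08,AH25}. We recall that a proof for the Euclidean ball was announced by OpenAI in 2026, and we do not use it. Comparing norms turns a Euclidean bound of $O(\sqrt d)$ into only $O(d)$ for the cube.

\paragraph{Bounds that depend on the number of vectors.}
By a transference theorem of Chobanyan \cite{Cho94}, it suffices to find signs that balance all prefixes of a given sequence. In this way Banaszczyk \cite{Ban12} obtained $O(\sqrt{d\log n})$ for $n\ge d$ vectors in the cube. The online walk of Altschuler and Tikhomirov \cite{AT26} gives $O(\sqrt d)$ as long as $n\le\exp(d/\mathrm{polylog}\,d)$. Neither result bounds $\st(B_\infty^d)$, since $n$ is arbitrary. The solution of the Koml\'os conjecture \cite{GFL26} controls only the final sum, and its analogue for prefixes in a fixed order is false \cite{Kin26}.

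\paragraph{Balancing in zonotopes.}
A \emph{zonotope} is a Minkowski sum of segments; ours are centered at the origin. Schechtman asked whether Spencer's bound $\vb(B_\infty^d,B_\infty^d)\lesssim\sqrt d$ \cite{Spe85} holds for all zonotopes. Heck, Reis and Rothvoss \cite{HRR22} proved this up to a factor $\log\log\log d$, by showing that a zonotope in a suitable position has Gaussian measure $\gamma_d(CtK)\ge\exp(-e^{-t^2/2}d)$ for $t\ge1$. Reis \cite{Rei26} removed the extra factor; this also follows from the sparsifiers of \cite{RR26}. The bound on $\vb(K,K)$ in \cite{HRR22} uses the measure estimate only at $t=1$. We show that its decay in $t$ is enough to control every partial sum of an ordering.

\subsection{Our contributions}

Our main result proves the conjecture for the cube up to an iterated logarithm, and extends it to all zonotopes.

\begin{theorem}\label{thm:main}
Let $d\ge16$. Every full-dimensional zonotope $K\subseteq\R^d$, and in particular $K=B_\infty^d$, satisfies
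\[
\st(K)\lesssim\sqrt d\,(\log\log d)^{3/2}.
\]
\end{theorem}

As one consequence, a minimal zero-sum family in $\{-\Delta,\dots,\Delta\}^d$ has at most $(C\Delta\sqrt d\,(\log\log d)^{3/2})^d$ members, because its partial sums are distinct lattice points.

The proof works with convex functions in place of convex bodies. For a convex function $h\ge0$ on a Euclidean space with standard Gaussian vector $G$, put
\[
\mu(h):=-\log\E\big[e^{-h(G)}\big],\qquad D(h,s):=\{x: h(x)\le\mu(h)+s\}.
\]

\begin{definition}
A pair $(U,f)$ on a Euclidean space is \emph{admissible} if $U$ is a symmetric convex body inside the unit ball, $f$ is an even convex function with $f(0)=0$, and
\[
f(x+u)+f(x-u)-2f(x)\le\|u\|_U^2\qquad\text{for all }x,u.
\]
\end{definition}

Our main technical result is the following ordering theorem.

\begin{theorem}\label{thm:order}
There is a universal constant $C$ such that for every admissible pair $(U,f)$ on $\R^d$ with $d\ge16$, every finite zero-sum family in $U$
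\begin{enumerate}
\item[(a)] can be ordered within $C\log d\cdot D(f,0)$;
\item[(b)] can be ordered within $C\log\log d\cdot D(f,d/\log d)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from (b) by taking for $f$ a squared distance to a multiple of $K$. The same choice handles matrices.

\begin{theorem}\label{thm:matrix}
For $m\ge16$, the Steinitz constant of the operator norm on $\R^{m\times m}$ is $O(m\log\log m)$.
\end{theorem}

Here is the plan. A stationary random walk proves a version of Theorem~\ref{thm:order} that loses $\log n$ (Section~\ref{sec:short}). An arbitrary family splits into boundedly many parts, each made of layers of rapidly growing size (Section~\ref{sec:layers}). Every layer is spread over the time interval $[0,1]$, so a large layer moves fast and can steer the partial sum inside its own subspace. A convex potential, obtained by integrating out the faster subspaces, tells it where to steer (Section~\ref{sec:glue}). This reduces the problem to families of polynomial size. One application of the reduction gives (a). A second application, with (a) used in subspaces of dimension $O(\log^2d)$, gives (b).

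\section{Preliminaries}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $P_F$ is the orthogonal projection onto $F$. Families may contain repeated vectors.

\paragraph{Probability.}
We use two standard facts; see \cite{AGM15}. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. By Borell's lemma, if $\pi$ is a log-concave probability measure and $Y$ is symmetric and convex with $\pi(Y)\ge2/3$, then $\pi(tY)\ge1-2^{-t/2}$ for $t\ge1$.

\begin{lemma}\label{lem:tilt}
Let $(U,f)$ be admissible on $\R^d$, and let $X$ have density $e^{\mu(f)-f}$ with respect to the standard Gaussian measure $\gamma_d$.
\begin{enumerate}
\item[(i)] $\E f(X)\le\mu(f)$, and $\Pr[X\notin D(f,s)]\le e^{-s}$ for $s\ge0$.
\item[(ii)] $\mu(f+\eta|\cdot|^2)\le\mu(f)+\eta d$ for $\eta\ge0$.
\item[(iii)] $\mu(f)$ does not increase if $G$ is replaced by a centered Gaussian vector of smaller, possibly singular, covariance.
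\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E e^{f(X)}=e^{\mu(f)}$, so (i) follows from the inequalities of Jensen and Markov. Integration by parts gives $d=\E\langle X,X+\nabla f(X)\rangle\ge\E|X|^2$, and Jensen's inequality gives (ii). For (iii), write $G=G_1+G_2$ with independent centered Gaussians. The function $x\mapsto\E e^{-f(x+G_1)}$ is even and log-concave, so it is largest at $0$.
\end{proof}

The next lemma is the three-way coupling behind the walk of Aden-Ali \cite{Ade26}. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:coupling}
Consider three distributions on $\{-1,0,1\}$. Suppose each gives mass at most $1/3$ to $1$, at most $1/3$ to $-1$, and at least $1/3$ to $\{-1,1\}$. Then they have a coupling whose sum always lies in $\{-1,1\}$.
\end{lemma}

\paragraph{Discrepancy theory.}
In the next two statements, $Y$ is a closed symmetric convex set.

\begin{theorem}[Chobanyan \cite{Cho94}; see \cite{Bar08}]\label{thm:chob}
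Suppose that for every ordering of a zero-sum family there are signs for which all signed partial sums lie in $Y$. Then the family can be ordered within $Y$.
\end{theorem}

\begin{theorem}[Lov\'asz, Spencer, Vesztergombi \cite{LSV86}]\label{thm:lsv}
Suppose that every subfamily $W'$ of a finite family $W$ has a subset $S$ with $\sum_{S}v-\frac12\sum_{W'}v\in Y$. Then for every $p\in[0,1]^W$ some $S\subseteq W$ has $\sum_Sv-\sum_Wp_vv\in2Y$.
\end{theorem}

We also need a variant of the argument of \cite{GS80}, again proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gs}
Let $x^1\le\dots\le x^L$ be points of $[0,1]^n$ that lie, together with the all-ones vector, in a subspace of dimension $r$. Let $w_1,\dots,w_n\in\R^q$. Then there are sets $S_1\subseteq\dots\subseteq S_L\subseteq[n]$ such that each difference $\sum_ix^l_iw_i-\sum_{i\in S_l}w_i$ is a combination of at most $rq$ of the $w_i$ with coefficients in $[0,1]$.
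\end{lemma}

\paragraph{Zonotopes.}
We use the following result; for the cube it is elementary.

\begin{theorem}[{\cite[Theorem 3, Lemmas 16 and 17]{HRR22}}]\label{thm:hrr}
For every full-dimensional zonotope $K_0\subseteq\R^d$ there are an invertible linear map $T$ and a zonotope $K$ with $\frac45K\subseteq TK_0\subseteq K\subseteq\sqrt d\,B_2^d$ and
\[
\gamma_d(CtK)\ge\exp(-e^{-t^2/2}d)\qquad\text{for all }t\ge1,
\]
where $C$ is a universal constant.
\end{theorem}

Call $K$ \emph{$\beta$-smooth} if there is a norm $\|\cdot\|_*\ge\|\cdot\|_K$ with
\[
\|x+u\|_*^2+\|x-u\|_*^2\le2\|x\|_*^2+\beta\|u\|_K^2\qquad\text{for all }x,u.
\]
This property passes to linear images, by taking the quotient norm. Distorting $K$ by a factor $c$ changes $\beta$ by at most $c^2$. For $p\ge2$, the $\ell_p$ and Schatten-$p$ norms satisfy $\|x+u\|^2+\|x-u\|^2\le2\|x\|^2+2(p-1)\|u\|^2$ \cite{BCL94}. With $p\approx\log m$, both $B_\infty^m$ and the operator norm ball of $\R^{m\times m}$ are therefore $O(\log m)$-smooth. By Talagrand \cite{Tal90}, a zonotope in $\R^d$ is within a factor $2$ of a linear image of $B_\infty^m$ with $m\lesssim d\log d$. Hence every zonotope in $\R^d$ is $O(\log d)$-smooth.

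\section{Ordering short families}\label{sec:short}

Let $\alpha(d,n,s)$ be the least $\Lambda$ with the following property: for every admissible pair $(U,f)$ in dimension at most $d$, every zero-sum family of at most $n$ vectors in $U$ can be ordered within $\Lambda D(f,s)$. We write $n=\infty$ when all finite families are allowed.

\begin{lemma}\label{lem:short}
We have $\alpha(d,n,\log(7n))\le12$ and $\alpha(d,n,0)\lesssim\log(2n)$.
\end{lemma}

The proof uses stationary Metropolis walks as in \cite{SV26,AT26}, coupled as in \cite{Ade26}.

\begin{proof}
Let $\pi$ be the law in Lemma~\ref{lem:tilt}, and write $\pi(x)$ for its Lebesgue density. We claim that if $Y$ is closed, symmetric and convex with $\pi(Y)\ge1-\frac1{7n}$, then any sequence $v_1,\dots,v_n\in U$ has signs with all signed partial sums in $12Y$.

Put $u_i=v_i/2$. In step $i$, let a particle at $x$ move to $x\pm u_i$ with probability $\frac13\min\{1,\pi(x\pm u_i)/\pi(x)\}$, and stay put otherwise. This step preserves $\pi$. Admissibility gives
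\[
\pi(x+u_i)\,\pi(x-u_i)\ge e^{-1/2}\pi(x)^2\ge\tfrac14\pi(x)^2,
\]
so the particle moves with probability at least $1/3$. Run three particles, each started from $\pi$, and couple their steps by Lemma~\ref{lem:coupling}. In step $i$ the sum of their positions changes by $\sigma_iu_i$ for a sign $\sigma_i$. Each of the $3(n+1)$ positions has law $\pi$, so with positive probability all of them lie in $Y$. Then $\sum_{i\le k}\sigma_iu_i\in6Y$ for all $k$, which is the claim.

By Theorem~\ref{thm:chob} it remains to choose $Y$. Lemma~\ref{lem:tilt}(i) allows $Y=D(f,\log(7n))$. It also gives $\pi(f\le3\mu(f))\ge2/3$, and this set lies in $3D(f,0)$ by convexity. So Borell's lemma allows $Y=C\log(2n)\,D(f,0)$.
\end{proof}

Apply the lemma to the families $\{u,-u\}$, and note that $f(u)\le\frac12\|u\|_U^2$. We get a universal constant $C_1$ such that every admissible pair satisfies
\begin{equation}\label{eq:single}
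U\subseteq C_1D(f,0)\qquad\text{and}\qquad rU\subseteq D(f,r^2/2)\quad(r>0).
\end{equation}

\section{Layered families}\label{sec:layers}

In this section and the next, the ambient space has dimension at most $d$. We fix a sufficiently large even integer $C_0$ and set
\[
Q:=(C_0d)^4,\qquad\tau:=Q^{-7}.
\]

\subsection{Decomposition into layers}

Let $E'$ be a subspace and $\Pi$ the projection onto its orthogonal complement. For a nonempty family $W$ in the unit ball, put $A=\frac1{|W|}\sum_{v\in W}(\Pi v)(\Pi v)^\top$. We call $W$ \emph{regular over $E'$} if
\[
(\Pi v)^\top(A+\tau^2\mathrm{Id})^{-1}\Pi v\le Q\qquad\text{for all }v\in W.
\]
Its \emph{active space} $F\perp E'$ is the span of the eigenvectors of $A$ with eigenvalue at least $\tau^2$. Regularity implies
\begin{equation}\label{eq:near}
\mathrm{dist}(v,F\oplus E')\le\tau\sqrt{2Q}\le Q^{-6}\qquad\text{for all }v\in W.
\end{equation}

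A family is \emph{layered} if it has a partition $V_1,\dots,V_J$ with $J\le2d+1$, and there are subspaces $E_1\supseteq\dots\supseteq E_{J+1}=\{0\}$, such that:
\begin{itemize}
\item $V_j$ is regular over $E_{j+1}$ with active space $F_j$, and $E_j=F_j\oplus E_{j+1}$;
\item $|V_1|\ge Q^{17}$, and $|V_{j+1}|\ge Q^{19}|V_j|$ for $j<J$.
\end{itemize}

\begin{lemma}\label{lem:decomp}
Every finite family in the unit ball splits into at most $40$ layered families and a remainder of fewer than $Q^{18}$ vectors.
\end{lemma}

\begin{proof}
We first extract one layer by outlier removal, in the spirit of \cite{DV04}. Take $n$ vectors and a subspace $E'$. Let $S=n\tau^2\mathrm{Id}+\sum(\Pi v)(\Pi v)^\top$, summed over the vectors not yet discarded. As long as one of them has $(\Pi v)^\top S^{-1}\Pi v>Q/n$, discard it. Each such step multiplies $\det S$ by at most $e^{-Q/n}$. So the number of steps is at most
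\[
\frac nQ\,d\log(1+\tau^{-2})\le\frac n{\sqrt Q}.
\]
At the end $S\preceq n(A+\tau^2\mathrm{Id})$, so the surviving family is regular over $E'$. Also, every discarded vector has $|\Pi v|^2>Q\tau^2$.

Now keep $40$ families, each with its own subspace, initially $\{0\}$. They take turns cyclically while at least $Q^{18}$ vectors are unassigned. In its turn, a family extracts from the unassigned vectors a layer that is regular over its subspace, and then adds the active space of the layer to that subspace. Number the layers of each family in the reverse order of extraction.

A layer takes at least half of the unassigned vectors, and their number drops by a factor of at least $Q^{20}$ in $40$ turns. This gives the size conditions. Finally, suppose a layer has active space $\{0\}$. Then $\Pi$ is unchanged at that family's next turn, so the next layer has $\mathrm{Tr}A>Q\tau^2>d\tau^2$ and a nonzero active space. Hence $J\le2d+1$.
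\end{proof}

\subsection{Steering with one layer}

A \emph{schedule} for a family $W$ assigns distinct times $\theta_v\in(0,1)$ to its members. Its \emph{error} is
\[
e(t)=\sum_{v\in W}\big(\mathbf 1[\theta_v\le t]-t\big)v,\qquad t\in[0,1].
\]
A path is \emph{$M$-linear} if it is affine on each interval $[\frac mM,\frac{m+1}M]$. Given convex sets $Y_0,\dots,Y_M$, their \emph{interpolation} is $Y(t)=(1-\theta)Y_m+\theta Y_{m+1}$ for $t=\frac{m+\theta}M$ and $\theta\in[0,1]$.

The error of a regular family can follow any slowly moving path in the active space. The accuracy is that with which short families can be ordered.

\begin{lemma}\label{lem:steer}
Let $W$ be regular over $E'$ with active space $F$, and let $|W|\ge Q^{17}M$. Let $w:[0,1]\to F$ be $M$-linear, with $w(0)=w(1)=0$ and $|w(\frac{m+1}M)-w(\frac mM)|\le Q$ for all $m$. Let $Y_0,\dots,Y_M\subseteq F$ be closed, symmetric and convex. Assume that for each $m$, every zero-sum family of at most $Q^4$ vectors in $2\,\conv(\pm P_FW)$ can be ordered within $Y_m$.

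Then there are a multiple $M^+\le2Q|W|$ of $2M$, and a schedule for $W$ whose times are odd multiples of $1/M^+$, such that for all $t$,
\[
P_Fe(t)-w(t)\in16\,Y(t)\qquad\text{and}\qquad\mathrm{dist}(e(t),F\oplus E')\le Q^{-2}.
\]
\end{lemma}

\begin{proof}
Write $n=|W|$, $N=Q^4$ and $P=P_F$. Choose a multiple $L$ of $M$ with $Q^3\le n/L\le2Q^3$; then $L\ge4M$. Put $M^+=2NL$.

We first record what the assumption on $Y_m$ gives. Applied to pairs $\{u,-u\}$, it shows $\conv(\pm PW)\subseteq Y_m$. Next take at most $N$ of the vectors $Pv$, pad them with zeros to $N$ vectors, and apply the assumption after subtracting their mean. We get an ordering whose partial sums $y_k$ satisfy
\begin{equation}\label{eq:cell}
y_k-\tfrac kNy_N\in Y_m\qquad(0\le k\le N).
\end{equation}
The case $k=N/2$ shows that Theorem~\ref{thm:lsv} applies, with $Y=Y_m$, to any $N$ or fewer of the vectors $Pv$.

\emph{Step 1: a fractional schedule.} The matrix $A$ maps $F$ onto $F$, with eigenvalues at least $\tau^2$ there. Define
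\[
x_v(t)=t+\tfrac1n\langle v,A^{-1}w(t)\rangle.
\]
Each $x_v$ is $M$-linear and runs from $0$ to $1$. Its slopes differ from $1$ by at most $QM/(n\tau^2)\le Q^{-2}$. Moreover
\begin{equation}\label{eq:fluid}
\sum_v(x_v(t)-t)\,\Pi v=w(t).
\end{equation}

\emph{Step 2: a rough rounding.} Let $u_v=(A+\tau^2\mathrm{Id})^{-1/2}\Pi v$, so that $|u_v|^2\le Q$. Let $t_l=(l-\frac12)/L$ for $1\le l\le L$. Apply Lemma~\ref{lem:gs} to the points $x(t_l)$ and the vectors $(1,u_v,u_vu_v^\top)$. Here $rq\le(d+1)^3\le Q$. We obtain sets $S_1\subseteq\dots\subseteq S_L$. The sums of $1$, $u_v$ and $u_vu_v^\top$ over $S_l$ differ from their $x(t_l)$-weighted sums by at most $Q$, $Q^{3/2}$ and $Q^2$, the last in operator norm. With $S_0=\emptyset$ and $S_{L+1}=W$, every set $Z_l=S_{l+1}\setminus S_l$ has at most $3Q^3$ members.

\emph{Step 3: an exact correction.} Let $\bar u_v=Pu_v=(A+\tau^2\mathrm{Id})^{-1/2}Pv$. Then $\frac1n\sum_W\bar u_v\bar u_v^\top\succeq\frac12P$. So for $1\le l<L$,
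\[
\Sigma_l:=\sum_{v\in Z_l}\bar u_v\bar u_v^\top\succeq\Big((1-Q^{-2})\frac n{2L}-2Q^2\Big)P\succeq\frac{Q^3}4P.
\]
The number $x_v(l/L)$ differs from the mean of $x_v(t_l)$ and $x_v(t_{l+1})$ by at most $Q^{-2}/(2L)$. Hence
\[
q_l:=\sum_Wx_v(l/L)\,\bar u_v-\sum_{S_l}\bar u_v-\frac12\sum_{Z_l}\bar u_v
\]
has norm at most $2Q^{3/2}$. For $v\in Z_l$ put $p_v=\frac12+\langle\bar u_v,\Sigma_l^{-1}q_l\rangle$, inverting on $F$. Then $|p_v-\frac12|\le8/Q$, and
\[
\sum_{S_l}Pv+\sum_{Z_l}p_vPv=\sum_Wx_v(l/L)\,Pv.
\]

\emph{Step 4: the schedule.} Let $m(l)$ be an integer nearest to $Ml/L$. Round $p$ by Theorem~\ref{thm:lsv}. This gives sets $R_l$ with $S_l\subseteq R_l\subseteq S_{l+1}$ and
\[
\delta_l:=\sum_{R_l}Pv-\sum_Wx_v(l/L)\,Pv\in2Y_{m(l)}.
\]
Put $R_0=\emptyset$ and $R_L=W$, so $\delta_0=\delta_L=0$. The set $R_{l+1}\setminus R_l$ has at most $6Q^3\le N$ members. Pad it and order it as in \eqref{eq:cell} with $m=m(l)$. Give position $k$ the time $(l+\frac{2k-1}{2N})/L$, which is an odd multiple of $1/M^+$.

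Consider a time $t=(l+\theta)/L$ with $\theta\in[0,1]$. The number $k$ of positions used so far in this interval satisfies $|k-\theta N|\le\frac12$. By \eqref{eq:fluid}, and since $x$ is affine on the interval,
\[
Pe(t)-w(t)=(1-\theta)\delta_l+\theta\delta_{l+1}+(y_k-\theta y_N).
\]
The last term lies in $2Y_{m(l)}$. Both $m(l)$ and $m(l+1)$ are within $3/4$ of $Mt$, so $Y_{m(l)}$ and $Y_{m(l+1)}$ lie in $4Y(t)$. This proves the first assertion.

For the second, let $P'=\Pi-P$. By \eqref{eq:fluid}, $P'e(t)=\sum_v(\mathbf 1[\theta_v\le t]-x_v(t))P'v$. The set of vectors placed by time $t$ differs from $S_{l+1}$ in at most $6Q^3$ members. Also $\sum_v|x_v(t)-x_v(t_{l+1})|\le2Q^3$, and the error of Step 2 involves at most $Q$ vectors. So \eqref{eq:near} gives $|P'e(t)|\le9Q^3\cdot Q^{-6}\le Q^{-2}$.
\end{proof}

\section{Ordering arbitrary families}\label{sec:glue}

\subsection{A potential along a flag}

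We now decide where each layer should steer. As in the lattice covering theorem of Banaszczyk and Szarek \cite{BS97}, we fix the coordinates one subspace at a time and treat the remaining ones as Gaussian. For a subspace $E$ with standard Gaussian vector $G_E$, define
\[
f_E(z)=-\log\E e^{-f(z+G_E)},\qquad z\in E^\perp.
\]
This function is convex by Pr\'ekopa's theorem. We have $f_{\{0\}}=f$, and $f_E(0)\le\mu(f)$ by Lemma~\ref{lem:tilt}(iii).

\begin{lemma}\label{lem:center}
Let $(U,f)$ be admissible, with $f\ge\eta|\cdot|^2$ for some $\eta>0$. Let $E=F\oplus E'$ be an orthogonal sum, and put $U_F=\frac12P_F(U\cap E)$. For every $z\in E^\perp$ there are a point $p\in F$ and a function $g$ such that $(U_F,g)$ is admissible on $F$ and
\[
f_{E'}(z+p+\xi)\le f_E(z)+s\qquad\text{for all }s\ge0\text{ and }\xi\in\tfrac13D(g,s).
\]
\end{lemma}

\begin{proof}
Let $h(x)=f_{E'}(z+x)$ for $x\in F$. Then $\mu(h)=f_E(z)$. Since $h\ge\eta|\cdot|^2$, it has a minimizer $x_0$.

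Take $\tilde u=u+u'$ with $u\in F$ and $u'\in E'$. In the integral over $E'$ that defines $e^{-h(x\pm u)}$, shift the variable by $\pm u'$. The Cauchy--Schwarz inequality then gives
\[
h(x+u)+h(x-u)-2h(x)\le\|\tilde u\|_U^2+|u'|^2\le2\|\tilde u\|_U^2.
\]
Minimizing over $u'$ bounds the left side by $\|u\|_{U_F}^2$.

Two independent standard Gaussians on $F$ can be written as $X\pm G/\sqrt2$, where $G$ is standard and independent of $X$. So some $x\in F$ satisfies
\[
\E\exp\big(-h(x+G/\sqrt2)-h(x-G/\sqrt2)\big)\ge e^{-2\mu(h)}.
\]
Define $g(\xi)=h(x+\xi/\sqrt2)+h(x-\xi/\sqrt2)-2h(x)$. Then $(U_F,g)$ is admissible and $\mu(g)\le2\mu(h)-2h(x)$. For $\xi\in D(g,s)$ we get
\[
h(x+\xi/\sqrt2)+h(x_0)\le g(\xi)+2h(x)\le2\mu(h)+s.
\]
With $p=(x+x_0)/2$, convexity gives $h(p+\xi/\sqrt8)\le\mu(h)+s/2$. Since $\sqrt8<3$, the lemma follows.
\end{proof}

\subsection{Reduction to short families}

\begin{proposition}\label{prop:reduce}
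Let $0\le s\le d$, and put $\Lambda=1+\max_{1\le r\le d}\alpha(r,Q^{18},sr/d)$. Then
\[
\alpha(d,\infty,s)\lesssim\Lambda^*:=\Lambda+\log\Big(2+\frac{d\log(2d)}{s+1}\Big).
\]
\end{proposition}

We schedule the layers from slow to fast. The difficulty is that a slow vector arrives in one jump, while the faster layers need time to respond. So we first replace each jump by a linear ramp. Ramps from all $J$ layers can be active at the same moment, and undoing them together could cost $J$ vectors. We therefore sharpen them in $O(\log J)$ dyadic rounds, and each round gets its own copy of the potential.

\begin{proof}
Let $V$ be a zero-sum family for an admissible pair $(U,f_0)$.

\emph{Step 1: normalization.} Restrict to the span of $V$ and replace $U$ by $\conv(\pm V)$. By John's theorem there is an ellipsoid $\mathcal E$ with $U\subseteq\mathcal E\subseteq\sqrt d\,U$. Replace the Euclidean norm by $(|\cdot|^2+\|\cdot\|_{\mathcal E}^2)^{1/2}$. By Lemma~\ref{lem:tilt}(iii), these changes only shrink $D(f_0,s)$. Then halve $U$ and $V$, which costs a factor $2$. With $B_2$ the new unit ball, we now have
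\[
U\subseteq B_2\subseteq2\sqrt d\,U,
\]
and the second differences of $f_0$ are at most $\frac14\|u\|_U^2$. In particular $f_0\le\frac d2|\cdot|^2$, so $\mu(f_0)\le d^2/2$.

We may assume $f_0\not\equiv0$, so that $\mu(f_0)>0$. Put
\[
\eta=\frac{\mu(f_0)+s}{4d^2}\le\frac38,\qquad f=f_0+\eta|\cdot|^2.
\]
Then $(U,f)$ is admissible, and Lemma~\ref{lem:tilt}(ii) gives
\begin{equation}\label{eq:budget}
\mu(f)+s\le2(\mu(f_0)+s)=8d^2\eta.
\end{equation}
Thus $D:=D(f,s)\subseteq2D(f_0,s)$.

Split $V$ by Lemma~\ref{lem:decomp}. It suffices to schedule each of the at most $41$ parts with error in $O(\Lambda^*)D$. Indeed, sort all vectors by time, breaking ties arbitrarily. Since $V$ has sum zero, every partial sum is a sum of one value $e(t)$ or $e(t^-)$ from each part. For the remainder, subtract its mean, order it within $2\Lambda D$, and use equally spaced times. Its error lies in $2\Lambda D+U$, which is enough by \eqref{eq:single}.

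\emph{Step 2: parameters.} Fix one layered family $V_1,\dots,V_J$. Append empty layers with $F_j=\{0\}$ so that $J=2^\kappa\le4d+2$ with $\kappa\ge1$. For $0\le k\le\kappa$, the \emph{intervals of order $k$} are the sets $\{m2^k+1,\dots,(m+1)2^k\}\subseteq[J]$. For such an interval $I=[a,b)$, write
\[
F_I=F_a\oplus\dots\oplus F_{b-1},\qquad U_I=\tfrac12P_{F_I}(U\cap E_a).
\]
If $j\in I$ and $v\in V_j$, then $P_{E_a}v\in2U$ by \eqref{eq:near}. Hence
\begin{equation}\label{eq:proj}
P_{F_I}v\in4U_I.
\end{equation}
Each interval $I$ of order $k$ gets a scale $\lambda_I=\lambda_k$ and a slack $s_I$:
\[
(\lambda_k,s_I)=\begin{cases}
(384\Lambda,\ s\dim(F_I)/d)&\text{if }k=0,\\
(1/\kappa,\ 72\kappa^2)&\text{if }k\ge1\text{ and }72\kappa^2\,2^{\kappa-k}\le s,\\
(12C_1,\ 0)&\text{otherwise.}
\end{cases}
\]
The slacks of each order sum to at most $s$. The last case forces $2^k\lesssim d\kappa^2/(s+1)$, so $\sum_k\lambda_k\lesssim\Lambda^*$. By Lemma~\ref{lem:short} we also have $\Lambda^*\lesssim\log Q$.

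\emph{Step 3: ramps.} Starting from $M_1=1$, we will schedule $V_j$ by Lemma~\ref{lem:steer} with $M=M_j$, and set $M_{j+1}=M^+$. For an empty layer we set $M_{j+1}=M_j$. The size hypothesis holds because $|V_1|\ge Q^{17}$ and $M_j\le2Q|V_{j-1}|\le Q^{-17}|V_j|$ for $j>1$. The times of $V_j$ are odd multiples of $1/M_{j+1}$, and those of earlier layers are even multiples. So all times are distinct.

Let $e_j$ be the error of $V_j$, and let $e=\sum_je_j$. Let $T_l$ denote linear interpolation at the multiples of $1/M_l$. Define
\[
\nu_{\{j\}}=T_{j+1}e_j,\qquad\nu_I=(T_b-T_c)\sum_{a\le j<c}e_j\quad\text{if $I$ has halves $[a,c)$ and $[c,b)$}.
\]
For $I=[a,b)$, the path $\nu_I$ is $M_b$-linear, vanishes at $0$ and $1$, and is known once the layers $j<b$ are scheduled. The terms involving a fixed $e_j$ telescope, so
\begin{equation}\label{eq:tele}
\sum_I\nu_I=T_{J+1}e.
\end{equation}

On each interval of the grid $1/M_c$, the path $\sum_{a\le j<c}e_j$ is affine, apart from at most one jump at the right endpoint. So if $|I|\ge2$, then $\nu_I(t)$ is zero or a multiple, with coefficient in $[-1,1]$, of a single vector from a layer in $I$. In the same way $e(t)-T_{J+1}e(t)\in U$. By \eqref{eq:near} and Lemma~\ref{lem:steer}, every $\nu_I$ stays within distance $Q^{-2}$ of $E_a$. There are fewer than $2J$ intervals, and $2JQ^{-2}B_2\subseteq U$. So \eqref{eq:tele} yields
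\begin{equation}\label{eq:approx}
e(t)\in\sum_{I=[a,b)}P_{E_a}\nu_I(t)+2U.
\end{equation}

\emph{Step 4: the construction.} To each $I=[a,b)$ we attach two closed paths in $F_I$: an $M_a$-linear \emph{center} $p_I$, and an $M_b$-linear \emph{deviation} $\xi_I$ with $\xi_I(0)=0$. Let $z_I$ be the sum of $p_{I'}+\xi_{I'}$ over the intervals $I'$ of the same order that precede $I$. This is a closed $M_a$-linear path in $E_a^\perp$. We will maintain, for all $t$,
\begin{equation}\label{eq:inv}
f_{E_b}\big(z_I(t)+p_I(t)+\xi_I(t)\big)\le\mu(f)+\sum_{I'}s_{I'},
\end{equation}
where the sum runs over $I$ and its predecessors of the same order.

For $j=1,\dots,J$, perform the following three operations.

(i) For each interval $I=[j,b)$ that starts at $j$, apply Lemma~\ref{lem:center} to $E_j=F_I\oplus E_b$ at each point $z_I(m/M_j)$. Make the same choice for $m=0$ and $m=M_j$. Let $p_I$ interpolate the resulting points. Call the resulting functions $g_{I,m}$, and let $D_I(t)$ interpolate the sets $D(g_{I,m},s_I)$.

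The values $f_{E_j}(z_I(t))$ are bounded by \eqref{eq:inv} for the preceding interval, or by $f_{E_1}(0)\le\mu(f)$ if there is none. By convexity of $f_{E_b}$, inequality \eqref{eq:inv} for $I$ will therefore follow from
\begin{equation}\label{eq:need}
\xi_I(t)\in\tfrac13D_I(t)\qquad\text{for all }t.
\end{equation}
For the same reason $\eta|p_I|^2\le f_{E_b}(z_I+p_I)\le\mu(f)+s$. So $|p_I(t)|\le3d$ by \eqref{eq:budget}.

(ii) The centers of all intervals containing $j$ are now known. Define the closed $M_j$-linear path
\[
w_j(t)=\sum_{I\ni j}\lambda_IP_{F_j}\big(p_I(t)-p_I(0)\big)-\sum_{I\subseteq[1,j)}P_{F_j}\nu_I(t).
\]
Over one interval of the grid $1/M_j$, each $\nu_I$ in the second sum changes by at most $2$. For $|I|\ge2$ this is because $|\nu_I|\le1$. For $I=\{i\}$, an interval of the grid $1/M_{i+1}$ carries at most one jump and a drift of at most $|V_i|/M_{i+1}\le1$. So $w_j$ changes by at most $6d\sum_k\lambda_k+4J\lesssim d\log Q$. This is at most $Q$ when $C_0$ is large.

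Schedule $V_j$ by Lemma~\ref{lem:steer} with $w=w_j$ and $Y_m=8\Lambda D(g_{\{j\},m},s_{\{j\}})$. The assumption on $Y_m$ holds by \eqref{eq:proj} and the definition of $\Lambda$. Put
\[
\xi_{\{j\}}=\big(P_{F_j}\nu_{\{j\}}-w_j\big)/\lambda_0.
\]
The lemma gives $P_{F_j}e_j(t)-w_j(t)\in128\Lambda D_{\{j\}}(t)$. Interpolation on the finer grid $1/M_{j+1}$ preserves this inclusion. So \eqref{eq:need} holds for $\{j\}$. For an empty layer, $w_j$, $e_j$ and $\xi_{\{j\}}$ are zero.

(iii) For each interval $I$ with $|I|\ge2$ whose last element is $j$, put $\xi_I=P_{F_I}\nu_I/\lambda_I$. By Step 3 and \eqref{eq:proj}, $\xi_I(t)\in(4/\lambda_I)U_I$. By \eqref{eq:single} and the choice of $(\lambda_I,s_I)$, this set lies in $\frac13D(g_{I,m},s_I)$ for every $m$. So \eqref{eq:need} holds for $I$.

\emph{Step 5: adding up.} Let $z^{(k)}$ be the sum of $p_I+\xi_I$ over all intervals of order $k$. For the last of these intervals, \eqref{eq:inv} says that $z^{(k)}(t)\in D$. An interval that starts at or before $j$ either contains $j$ or lies in $[1,j)$. So the $F_j$-component of the sum in \eqref{eq:approx} is
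\[
\sum_{I\subseteq[1,j)}P_{F_j}\nu_I+w_j+\sum_{I\ni j}\lambda_IP_{F_j}\xi_I=\sum_{I\ni j}\lambda_IP_{F_j}\big(p_I+\xi_I-p_I(0)\big).
\]
Summing over $j$ and using \eqref{eq:single}, we conclude that
\[
e(t)\in\sum_k\lambda_k\big(z^{(k)}(t)-z^{(k)}(0)\big)+2U\subseteq2\Big(C_1+\sum_k\lambda_k\Big)D.
\]
Since $\sum_k\lambda_k\lesssim\Lambda^*$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Apply Proposition~\ref{prop:reduce} with $s=0$. Lemma~\ref{lem:short} gives $\Lambda\lesssim\log Q\lesssim\log(2d)$. The dimension was arbitrary, so
\begin{equation}\label{eq:first}
\alpha(r,\infty,0)\lesssim\log(2r)\qquad\text{for all }r\ge1.
\end{equation}
This proves (a).

Now apply the proposition with $s=d/\log d$, and consider $\alpha(r,Q^{18},r/\log d)$. If $r\ge\log d\cdot\log(7Q^{18})$, it is at most $12$ by Lemma~\ref{lem:short}. Otherwise $r\lesssim\log^2d$, and it is $O(\log\log d)$ by \eqref{eq:first}. The second term of $\Lambda^*$ is $O(\log\log d)$ as well. This proves (b).
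\end{proof}

\section{The Steinitz constant $\st(K)$}

\begin{lemma}\label{lem:body}
Let $d\ge16$, and let $K\subseteq RB_2^d$ be a $\beta$-smooth symmetric convex body with $\gamma_d(tK)\ge e^{-d/\log d}$. Then
\[
\st(K)\lesssim\log\log d\cdot\Big(Rt+\sqrt{\beta d/\log d}\Big).
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_*$ be the norm from the definition of smoothness. Put
\[
U=K/R,\qquad f(x)=\frac{R^2}\beta\min_{y\in tK}\|x-y\|_*^2.
\]
The function $f$ is even and convex. Using the minimizer $y$ for $x$ also at $x\pm u$ shows that $(U,f)$ is admissible. Since $f$ vanishes on $tK$, we have $\mu(f)\le d/\log d$. Therefore
\[
D(f,d/\log d)\subseteq\Big(t+\tfrac1R\sqrt{2\beta d/\log d}\Big)K.
\]
Apply Theorem~\ref{thm:order}(b) to the given vectors divided by $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Steinitz constant is invariant under invertible linear maps, and distorting a body by a factor $5/4$ changes it by at most that factor. So we may take $K$ as in Theorem~\ref{thm:hrr}. Then $K\subseteq\sqrt d\,B_2^d$, the body $K$ is $O(\log d)$-smooth, and
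\[
\gamma_d\big(C\sqrt{2\log\log d}\cdot K\big)\ge e^{-d/\log d}.
\]
Lemma~\ref{lem:body} gives $\st(K)\lesssim\log\log d\cdot(\sqrt{d\log\log d}+\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Here $d=m^2$, and we may take $R=\sqrt m$ and $\beta\lesssim\log m$. A standard Gaussian matrix has expected operator norm at most $2\sqrt m$, so $\gamma_d(4\sqrt m\,K)\ge\frac12$. Apply Lemma~\ref{lem:body} with $t=4\sqrt m$.
\end{proof}

\section{Open problems}

Theorem~\ref{thm:main} falls short of the conjectured bound for two reasons. A factor $\sqrt{\log\log d}$ is the dilation at which the Gaussian measure reaches $e^{-d/\log d}$. A factor $\log\log d$ comes from the layers of small dimension and from the ramps. We expect that neither is needed.

\begin{conjecture}
Every full-dimensional zonotope $K\subseteq\R^d$ satisfies $\st(K)\lesssim\sqrt d$.
\end{conjecture}

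Our proof spreads each layer evenly over time, so it relies on the freedom to reorder. It gives no comparable bound for signing an arbitrarily long sequence in a prescribed order.

\begin{conjecture}
For every zonotope $K\subseteq\R^d$ and all $v_1,\dots,v_n\in K$, there are signs for which all signed partial sums lie in $C\sqrt d\,K$, where $C$ is a universal constant.
\end{conjecture}

We also leave open whether the orderings of Theorem~\ref{thm:main} can be found in polynomial time.

\appendix

\section{Coupling and rounding}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $p_k^\pm$ be the masses that distribution $k$ gives to $\pm1$, and let $m_k=p_k^++p_k^-\in[\frac13,\frac23]$. Put $q=\frac12(m_1+m_2+m_3-1)$, so that $0\le q\le m_k$ for each $k$. With probability $m_k-q$, only variable $k$ will be nonzero. With the remaining probability $q$, all three will be nonzero, and we must make sure that they are not all equal.

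Let $q_k$ be the probability that all three are nonzero and variable $k$ equals $1$. Any value $q_k\in[q-\min(q,p_k^-),\,\min(q,p_k^+)]$ is compatible with the $k$th distribution. For either sign, $\sum_kp_k^\pm\ge\sum_km_k-1=2q$, and hence $\sum_k\min(q,p_k^\pm)\ge q$. So we can choose the $q_k$ with $q\le\sum_kq_k\le2q$. If $q>0$, the point $(q_1,q_2,q_3)/q$ is then a convex combination of $0/1$ vectors with one or two ones. This combination gives the required joint law of the signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Let $H$ be the subspace, and let $S_0=\emptyset$. At step $l$, consider the polyhedron of all $\lambda\in\R_{\ge0}^n$ such that $\lambda_i=0$ for $i\in S_{l-1}$,
\[
\lambda_i(1-x_i^l)\le1\quad\text{for all }i,\qquad\text{and}\qquad\sum_i\lambda_iy_iw_i=\sum_iy_iw_i\quad\text{for all }y\in H.
\]
For $l=1$ it contains the all-ones vector. For $l>1$ it contains the point chosen at the previous step, because $x^l\ge x^{l-1}$. Choose a vertex $\lambda$, and put $S_l=\{i:\lambda_i=0\}$.

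The last condition amounts to $rq$ equations. So all but at most $rq$ of the indices $i\notin S_l$ have $\lambda_i(1-x_i^l)=1$. Taking $y=\mathbf 1-x^l$ gives
\[
\sum_ix_i^lw_i-\sum_{i\in S_l}w_i=\sum_{i\notin S_l}\big(1-\lambda_i(1-x_i^l)\big)w_i,
\]
which has the stated form.
\end{proof}

\end{document}
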